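# Finding stationary points of piecewise-concave functions over polytopes in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a polytope in $\mathbb R^n$, of the maximum of $m$ concave and possibly nondifferentiable functions with a known Lipschitz bound. Gaudioso, Giallombardo and Miglionico proposed a bundle method for this problem and stated that it terminates finitely at an approximately stationary point. We show by an example that termination can fail, and we give a randomized bundle method that reaches a point passing the same stopping test. For fixed dimension, polytope and Lipschitz bound, its expected number of evaluations at tolerance $\epsilon$ is $O(m^{(n+1)/2}\log^{(n+3)/2}(m/\epsilon))$. The power of $m$ is half that of the classical enumeration of active sets. We also prove lower bounds for $n\ge7$ and tolerances polynomially small in $m$. Finding an approximately stationary point whose value is at most the starting value, up to the tolerance, requires $\Omega(m^{(n-3)/2})$ evaluations with randomization and $\Omega(m^{n-4})$ without it.

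**Key words:** Nonsmooth optimization; Minmax problems; Piecewise-concave; Oracle complexity

**MSC subject classification:** 90C47; 90C26; 90C60

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in X}f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\quad I=\{1,\dots,m\},\tag{1}$$

under the following assumptions:

- each $f_i:\mathbb R^n\to\mathbb R$ is concave, and its supergradients at points of $X$ have norm at most a known $L>0$;
- $X$ is a polytope with nonempty interior, given by $p$ inequalities $c^{(r)\top}x\le b_r$ with $c^{(r)}\neq0$.

A lower-dimensional polytope can be treated in its affine hull. As in [8], the objective is accessed at feasible points through two kinds of calls. A *function call* returns $f(x)$ and an active index. A *component call* returns $f_i(x)$ and a supergradient for one specified $i$. The answers are fixed Borel functions of the query, and we work with exact real arithmetic.

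Let $T_X(y)$ and $N_X(y)$ be the tangent and normal cones at $y\in X$, and let $I_\theta(y)=\{i:f_i(y)\ge f(y)-\theta\}$. Take a set $J$ containing an active index, and supergradients $g_i\in\partial f_i(y)$, $i\in J$. Put

$$h(d)=\max_{i\in J}\{f_i(y)-f(y)+g_i^\top d\},\qquad d_y=\arg\min_{d\in T_X(y)}\Big\{h(d)+\tfrac12\|d\|^2\Big\},\qquad v_y=h(d_y).$$

Theorem 1 and Corollary 1 of Gaudioso, Giallombardo and Miglionico [8] state that their algorithm PCLM stops after finitely many steps with

$$v_y>-\delta,\qquad J\subseteq I_\theta(y).\tag{2}$$

The optimality conditions of the quadratic program give $\|d_y\|^2\le-v_y$ and $-d_y\in\operatorname{conv}\{g_i\}+N_X(y)$; see [8, (10)–(11)]. Thus (2) implies the approximate stationarity condition

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{i\in I_\theta(y)}\partial f_i(y)+N_X(y)\Big)<\sqrt\delta .\tag{3}$$

Since PCLM is a descent method, we also ask that the output be essentially no worse than the starting point $x^0$:

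$$f(y)\le f(x^0)+\theta.\tag{4}$$

No complexity bound is stated in [8]. The general results that bear on the question are of two kinds.

The first kind is polynomial in the inverse tolerance. Repeated minimization of the linearized objective, as in the convex–concave procedure [12], reduces the linearization gap below $\epsilon$ in $O(1/\epsilon)$ steps, each using all $m$ components. Power laws also govern smooth problems in fixed dimension [2, 16] and the recent lower bounds for weakly convex and Lipschitz functions [5, 10, 11].

The second kind is enumerative. The epigraph form of (1) is a reverse convex program. Under strict concavity or regularity assumptions, Ueing's method [15] and its developments [3, 9] solve it globally through one convex program for each potential active set. This gives about $\binom{m+p}{n+1}$ convex programs, each solvable at a cost logarithmic in the tolerance. Other global methods are based on model refinement [7].

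Our main result is that (2) and (4) can be reached with about the *square root* of this number of calls, up to logarithmic factors in fixed dimension. No smoothness, regularity or error bound is assumed. We also show that, for $n\ge7$, the resulting exponent $(n+1)/2$ of $m$ is within $2$ of the best possible. For $n\geq10$, no deterministic method attains it.

The overall plan, sampling followed by descent, is that of Aldous [1], which Vavasis [16] brought to smooth optimization. The sampled points solve reversed convex programs as in Ueing's method, but with random right-hand sides. Null steps linearize the active component of a trial point at the stability center, as in [8], and trial points are drawn at random, as in [4]. The new element is a measure on the epigraph that can be sampled and whose mass bounds the remaining number of serious steps. The lower bounds come from a new embedding of local search on grids [13, 18] into (1).

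In §2 we give the example of nontermination and describe the algorithm. In §3 we prove the upper bound, and in §4 the lower bounds. Conclusions are drawn in §5.

## 2. Finding stationary points

The termination proof in [8] bounds accepted step-sizes from below. This bound is unavailable when the first trial step is cut short by the boundary of $X$. A zigzag of the kind found by Wolfe [17] can then occur.

**Example 1.** Let $m=1$ and $X=[0,1]^2\times[0,3]$. With one component, PCLM always accepts the step $\min\{1,t_{\max}\}$ along $d_y$, where $t_{\max}$ is the largest feasible step, and $v_y=-\|d_y\|^2$.

For $k\ge0$ put $z_k=2-2^{-k}$ and $y_k=(a_k,z_k)$. Here $a_k=(8^{-k}/16,0)$ for even $k$ and $a_k=(0,8^{-k}/16)$ for odd $k$. Define

$$\tau_k=\frac{z_{k+1}-z_k}{z_k},\quad d_k=\frac{y_{k+1}-y_k}{\tau_k},\quad \ell_k(x)=-\frac{z_k^2}2-d_k^\top(x-y_k),\quad f=\inf_k\ell_k .$$

The function $f$ is concave and Lipschitz. We have $d_k=(d_k',z_k)$ with $\|d_k'\|\le4^{-k}/2$. For $j\ne k$ we also have $\|a_j-a_k\|\le1/8$ and $|z_j-z_k|\ge2^{-\min\{j,k\}-1}$. Hence

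$$\ell_k(y_j)-\ell_j(y_j)=\tfrac12(z_j-z_k)^2-d_k'^\top(a_j-a_k)\ge\tfrac14(z_j-z_k)^2\ge4^{-j-2}.$$

So $f=\ell_j$ near $y_j$. At $y_j$ the direction is $d_j$, the largest feasible step is $\tau_j<1$, and $v_{y_j}\le-1$. For every $\delta\le1$, PCLM started at $y_0$ visits $y_1,y_2,\dots$ and never stops.

We now set the notation for the new method. Let $D$ be the diameter of $X$. Let $\rho\le D$ be the least distance from a vertex of $X$ to a constraint hyperplane not containing it. Volumes are normalized so that $X\times[0,1]$ has volume one. The parameters are

$$\beta=\frac1{2(n+1)}\min\Big\{1,\frac\theta{LD},\frac{\rho\sqrt\delta}{LD},\frac{\sqrt\delta}\rho\Big\},\qquad\gamma=\frac{\beta^{n+2}}{30},$$

$$\omega_2=\frac{\gamma^{n+1}}2,\qquad\omega_1=\frac{\omega_2}{m+1},\qquad\omega_0=\frac{\omega_1}{m+1},$$

$$\Lambda=1+\log\frac{2(1+pn)}{\omega_0},\qquad\alpha=\frac1{(n+1)\Lambda},\qquad N=\binom{m+p}{n+1}.$$

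Note that $\Lambda=O(n\log((m+p)/\beta))$. We work with the strongly concave components

$$\varphi_i(x)=\frac12+\frac{f_i(x)-f(x^0)}{10LD}-\gamma\frac{\|x-x^0\|^2}{D^2},\qquad\varphi=\max_i\varphi_i .$$

They have the same active indices as the $f_i$. Let $\ell_i^y\ge\varphi_i$ be the linearization of $\varphi_i$ at $y$ supplied by a component call. On $X$, the functions $\varphi_i$ and $\ell_i^y$ are $1/(5D)$-Lipschitz, and $0.3\le\varphi\le0.7$.

The stability centers belong to

$$Z=\{z=(x,t):x\in\operatorname{int}X,\ \varphi(x)<t<3/4\}.$$

We call $t$ the *level* of $z$. On $Z$ we have $m+p$ positive convex *slacks*

$$s_i(z)=t-\varphi_i(x)\quad(i\in I),\qquad s_{m+r}(z)=\frac{b_r-c^{(r)\top}x}{\max_{x'\in X}(b_r-c^{(r)\top}x')}\quad(1\le r\le p).$$

Their minimum is denoted by $s(z)\in(0,1)$. For $z=(y,t)\in Z$ define

$$P(z)=\{(x,\tau):x\in X,\ \ell_i^y(x)\le\tau\le t\ \text{ for all }i\in I\},\qquad V(z)=\operatorname{vol}P(z)>0 .$$

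The interior of $P(z)$ lies in $Z$. The algorithm does not construct $P(z)$; it uses the following three procedures.

**TRIAL.** Choose uniformly a set $B$ of $n+1$ slack indices. Choose independent numbers $\sigma_i\in(0,1]$, $i\in B$, with density $\alpha\sigma^{\alpha-1}$. Consider the convex program

$$\max\{t:\ x\in X,\ s_i(x,t)\le\sigma_i\ (i\in B)\}.\tag{5}$$

The trial is void if $B\cap I=\emptyset$ or if (5) is infeasible. Otherwise strong concavity gives a unique solution $z_{B,\sigma}$. Return a point of $X$ within distance $\omega_0D$ of its $x$-part.

**STEP$(y,t,\omega)$.** Set $Q=X\times[0,t]$ and $J=\emptyset$. While $\operatorname{vol}Q\ge\omega$, do the following.

1. Draw $(x',t')$ uniformly from $Q$, and make a function call at $x'$. Let $i$ be the active index returned.
2. If $\varphi(x')<t'$, return $(x',t')$ (*serious step*).
3. Otherwise make a component call for $f_i$ at $y$, add $i$ to $J$, and intersect $Q$ with $\{(x,\tau):\ell_i^y(x)\le\tau\}$ (*null step*).

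If the loop ends without a serious step, report failure and return $J$.

**ROUND$(y)$.** Write $y$ as a convex combination of at most $n+1$ vertices. The largest weight exceeds $\beta$, so one of the intervals $(\beta^{l+1},\beta^l]$, $1\le l\le n+1$, contains no weight. Transfer all weights not exceeding $\beta^{l+1}$ to the heaviest vertex, and return the resulting point $\bar y$. Then

$$\|\bar y-y\|\le nD\beta^{l+1},\qquad \bar y+d\in X\ \text{ whenever }d\in T_X(\bar y),\ \|d\|\le\rho\beta^l .\tag{6}$$

The second property holds because a constraint inactive at $\bar y$ is inactive at some vertex of weight greater than $\beta^l$.

**Algorithm 1 (RPCLM).** The input is $x^0\in X$, tolerances $\delta,\theta>0$ and an integer $T\ge0$.

1. Run $T$ independent trials. Let $\hat y$ minimize $\varphi$ among $x^0$ and the points returned. Set $t=\varphi(\hat y)+\omega_0$ and $y=(1-\omega_0)\hat y+\omega_0x^c$, where $x^c$ is any interior point of $X$.
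2. Run STEP$(y,t,\omega_1)$. If it makes a serious step, replace $(y,t)$ by the new point and repeat Step 2.
3. Set $\bar y=$ ROUND$(y)$ and run STEP$(\bar y,t,\omega_2)$. If it makes a serious step, replace $(y,t)$ by the new point and go to Step 2.
4. Return $\bar y$ and the bundle $\bar J$, consisting of $J\cap I_\theta(\bar y)$ and one index active at $\bar y$.

Almost surely, every center $(y,t)$ belongs to $Z$ and has $t\le\frac12+\omega_0$.

**Remark 1.** A trial costs $O(n^2\Lambda)$ calls. Indeed, (5) amounts to maximizing $\min_{i\in B\cap I}(\varphi_i+\sigma_i)$ over a known polytope. This function has oscillation at most one. The center-of-gravity method [14] maximizes such a concave function within $\zeta$ using $O(n\log(1/\zeta))$ feasible evaluations. By strong concavity, $\zeta=\gamma\omega_0^2$ suffices.

## 3. Termination properties of RPCLM

We first check the output, then bound the work done at one center, and finally count the centers.

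**Lemma 1.** *If RPCLM stops, then $(\bar y,\bar J)$ satisfies (2), and $\bar y$ satisfies (4).*

*Proof.* The final set $J$ is nonempty, since $t>0.3>\omega_2$. Suppose that $\max_{i\in J}\ell_i^{\bar y}(x^*)\le t-\gamma$ for some $x^*\in X$. Then the final $Q$ contains

$$\big(x^*+\gamma(X-x^*)\big)\times[t-\gamma/2,t],$$

which has volume $\omega_2$. This contradicts the failure of STEP. Hence $\max_{i\in J}\ell^{\bar y}_i>t-\gamma$ on $X$.

The quadratic term of $\varphi_i$ and its linearizations are bounded by $\gamma$ in absolute value on $X$. Moreover, $\varphi(y)<t$ and $30\gamma=\beta^{n+2}$. Returning to the original units and using (6), we obtain for all $x\in X$

$$\max_{i\in J}\{f_i(\bar y)+g_i^\top(x-\bar y)\}>f(y)-LD\beta^{n+2}\ge f(\bar y)-\Delta,\tag{7}$$

where $\Delta=(n+1)LD\beta^{l+1}$. Put $\varrho=\rho\beta^l$. The choice of $\beta$ gives

$$\Delta\le\tfrac12\min\{\theta,\varrho\sqrt\delta\},\qquad L\varrho\le\theta/2,\qquad\varrho\le\sqrt\delta .$$

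Let $(d,v)$ solve the quadratic program at $\bar y$ with bundle $\bar J$, and suppose that $v\le-\delta$. Set $\lambda=\varrho/\sqrt{|v|}\le1$. Since $\|d\|^2\le|v|$, (6) shows that $x=\bar y+\lambda d$ is feasible. For $i\in\bar J$,

$$f_i(\bar y)-f(\bar y)+\lambda g_i^\top d\le\lambda v\le-\varrho\sqrt\delta .$$

For $i\in J\setminus\bar J$, the same expression is less than $-\theta+L\varrho\le-\theta/2$. These two bounds contradict (7), so (2) holds.

Finally, $\varphi(y)<\frac12+\omega_0$ gives $f(y)\le f(x^0)+LD\beta^{n+2}$. Thus $f(\bar y)\le f(x^0)+\Delta$, which proves (4). $\square$

Define $W(z)=\max\{V(z),\omega_0\}\le1$.

**Lemma 2.** *Starting from a center $z$, Steps 2 and 3 reach the next center, or Step 4, after an expected $O(2^n\Lambda)$ calls. The next center has a subprobability density $q\le2/W(z)$.*

*Proof.* Consider a run of STEP with threshold $\omega$. Assign it the potential $1+\log(\operatorname{vol}Q/\omega)$ while it is running, and zero afterwards. For a drawn point $z'$ put

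$$\kappa(z')=\frac{\operatorname{vol}(Q\cap(2z'-Q))}{2\operatorname{vol}Q}.$$

The set in the numerator is symmetric about $z'$. A null step keeps a halfspace whose interior misses $z'$, so it removes at least the fraction $\kappa(z')$ of $Q$. Every draw therefore lowers the potential by at least $\kappa(z')$. By Fubini's theorem, $\mathbb E\kappa(z')=2^{-n-2}$. The expected number of draws is thus at most $2^{n+2}(1+\log(1/\omega))$.

Almost surely each null step adds a new index, so there are at most $m+1$ draws. If $Q_j$ is the polytope used in draw $j$, the density of the returned point is at most

$$\mathbb E\sum_j\frac1{\operatorname{vol}Q_j}\le\frac{m+1}\omega .$$

In Step 2 every $Q_j$ contains $P(z)$, and a draw in the interior of $P(z)$ ends the run. Hence $\mathbb E\sum_jV(z)/\operatorname{vol}Q_j\le1$. Step 2 therefore contributes a density at most $\min\{1/V(z),1/\omega_0\}=1/W(z)$.

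Step 3 can be reached only if $V(z)<\omega_1$. It contributes at most $(m+1)/\omega_2=1/\omega_1\le1/W(z)$. $\square$

The measure behind the analysis is

$$\nu(dz)=\frac{w(z)}{W(z)}\,dz\ \text{ on }Z,\qquad w(z)=s(z)^{1/\Lambda}.$$

Let $M(t)$ be the $\nu$-measure of the points of level at most $t$. The function $M$ is nondecreasing and $1/\omega_0$-Lipschitz. The next lemma shows that the trials cover this measure.

**Lemma 3.** *For every Borel set $A\subseteq Z$,*

$$\Pr[z_{B,\sigma}\in A]\ge\frac{\alpha^{n+1}}N\,\nu(A).$$

*Proof.* The statement is invariant under rescaling of $x$, so assume that $X$ has Lebesgue measure one. Almost every $z=(y,t)\in Z$ is a point of differentiability of all the slacks. At such a point put $a_i=\nabla s_i(z)/s_i(z)$, and let $e$ be the unit vector of the level coordinate.

Call a set $B$ of $n+1$ indices *admissible at $z$* if

- $s_i(z)\le1$ for $i\in B$;
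- the vectors $a_i$, $i\in B$, are linearly independent;
- $e$ is a nonnegative combination of these vectors.

Let $a_B$ be the matrix with these vectors as rows. We claim that

$$\sum_{B\text{ admissible at }z}|\det a_B|\ge\frac1{V(z)}.\tag{8}$$

A component with $s_i(z)>1$ has $\ell_i^y<0$ on $X$, whereas an active one has $\ell_i^y>0$ on $X$. Such components are therefore redundant in $P(z)$, and

$$P(z)-z=\{d:\ e^\top d\le0,\ a_i^\top d\ge-1\text{ for all }i\text{ with }s_i(z)\le1\}.$$

Draw independent uniform numbers $u_i\in[0,1]$, and consider the linear program

$$\min\{e^\top d:\ a_i^\top d\ge-u_i\text{ for all }i\text{ with }s_i(z)\le1\}.$$

The point $d=0$ is feasible, and every feasible $d$ with $e^\top d\le0$ lies in the bounded set $P(z)-z$. The vectors $a_i$ span $\mathbb R^{n+1}$. So there is an optimal basis $B$, which is admissible and satisfies $-a_B^{-1}u_B\in P(z)-z$. For a fixed $B$, this last event has probability at most $|\det a_B|V(z)$. A union bound gives (8).

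Now fix $B$, and let $A_B$ be the set of points of $A$ at which it is admissible. Take $z\in A_B$ and $\sigma=s_B(z)$. By convexity, every $z'$ feasible in (5) has $a_i^\top(z'-z)\le0$ for $i\in B$. Hence $e^\top(z'-z)\le0$. Admissibility also forces $B\cap I\ne\emptyset$, so $z=z_{B,\sigma}$.

In particular, the Lipschitz map $s_B$ is injective on $A_B$. The area formula [6, Ch. 3] yields

$$\Pr[z_{B,\sigma}\in A\mid B]\ge\int_{A_B}|\det\nabla s_B|\prod_{i\in B}\alpha s_i^{\alpha-1}\,dz\ge\alpha^{n+1}\int_{A_B}w\,|\det a_B|\,dz .$$

Average over $B$, apply (8), and use $W\ge V$. $\square$

The same measure controls the descent. The idea is that each serious step either uses up some of its mass or enlarges $P(z)$.

**Lemma 4.** *Starting from $z=(y,t)\in Z$, the expected number of centers visited is at most*

$$\Phi(z)=2\mathrm e^2M(t)+\log\frac1{W(z)}+3 .$$

*Proof.* Set $\Phi=0$ after termination. It suffices to show that the expected decrease of $\Phi$ at each center is at least one.

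Let $q$ be as in Lemma 2 and let $\pi=\int q$. Let $F(\tau)$ be the $q$-measure of the points of level below $\tau$. The level has no atoms under $q$, so

$$\int q(z')\log F(t')\,dz'=\int_0^\pi\log u\,du\ge-1.\tag{9}$$

Next, $\operatorname{vol}\{z'\in Z:s(z')\le\sigma\}\le(1+pn)\sigma$ for $0<\sigma<1$. Indeed, the condition $t'-\varphi(x')\le\sigma$ accounts for volume at most $\sigma$. For each linear slack, the part of $X$ on which it is at least $\sigma$ contains a homothetic copy of $X$ with ratio $1-\sigma$, and so misses a fraction at most $n\sigma$. Since $q\le2/\omega_0$,

$$\int q\log\frac1s\le\int_0^\infty\min\Big\{1,\frac{2(1+pn)}{\omega_0}\mathrm e^{-u}\Big\}du=\Lambda .$$

Therefore

$$\int q\log w\ge-1.\tag{10}$$

The density $q$ is supported at levels below $t$. By Fubini's theorem and the bound $q\le2/W(z)$,

$$2\mathrm e^2\int q(z')\,[M(t)-M(t')]\,dz'=2\mathrm e^2\int_{t'\le t}F(t')\,\nu(dz')\ge\int q(z')\,\mathrm e^2F(t')\,w(z')\frac{W(z)}{W(z')}\,dz' .$$

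Apply $u\ge1+\log u$ to the factor multiplying $q$. By (9) and (10), the right-hand side is at least

$$3\pi-2+\int q(z')\log\frac{W(z)}{W(z')}\,dz' .$$

The last integral cancels the change in the second term of $\Phi$. Termination has probability $1-\pi$ and lowers $\Phi$ by at least $3$. The expected decrease is thus at least $3\pi-2+3(1-\pi)=1$. $\square$

We can now state the main result.

**Theorem 1.** *Under the assumptions of §1, for every $x^0\in X$, all $\delta,\theta>0$ and every integer $T\ge0$, RPCLM terminates almost surely at a point satisfying (2) and (4). Its expected number of calls is at most*

$$C_n\Lambda\Big(T+\Lambda+\frac{N\Lambda^{n+1}}{T+1}\Big),$$

*where $C_n$ depends only on $n$. With $T=\lceil(N\Lambda^{n+1})^{1/2}\rceil$, the bound is, for a possibly larger $C_n$,*

$$C_n\binom{m+p}{n+1}^{1/2}\Lambda^{(n+3)/2}.$$

*Proof.* Let $\tau$ be the least level of an exact trial solution lying in $Z$, with $\tau=3/4$ if there is none. The function $M$ is continuous, so Lemma 3 gives

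$$\Pr[M(\tau)>u]\le\big(1-\alpha^{n+1}u/N\big)_+^T\qquad(0\le u<M(3/4)).$$

Lemma 3 also gives $M(3/4)\le N\alpha^{-n-1}$. Integrating in $u$, we obtain

$$\mathbb EM(\tau)\le\frac{N\alpha^{-n-1}}{T+1}.$$

The accuracy of the trials ensures that the initial level $t$ is at most $\tau+2\omega_0$. Thus $M(t)\le M(\tau)+2$. By Lemma 4, the expected number of centers is at most

$$2\mathrm e^2\Big(\frac{N\alpha^{-n-1}}{T+1}+2\Big)+\Lambda+3 .$$

Remark 1 and Lemma 2 bound the cost of each trial and of each center. Lemma 1 gives the properties of the output. $\square$

**Corollary 1.** *Fix $n$, $X$ and $L$, and let $\delta=\theta=\epsilon\le1/2$. With $T$ chosen as in Theorem 1, RPCLM returns a point satisfying (2), (3) and (4) after an expected*

$$O\big(m^{(n+1)/2}\log^{(n+3)/2}(m/\epsilon)\big)$$

*calls.*

*Proof.* Here $N=O(m^{n+1})$ and $\Lambda=O(\log(m/\epsilon))$, and (2) implies (3). $\square$

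**Remark 2.** With $T=0$, RPCLM is a purely local method, and its bound is still polylogarithmic in the tolerances. With trials, the bound improves on the order $N\Lambda$ of enumeration whenever $\Lambda=o(m)$. For fixed $m$ and tolerances tending to zero, enumeration has the smaller power of the logarithm.

## 4. Lower bounds

The notation introduced in this section is independent of §§2–3. We fix $n\ge7$, $X$ and $L$, and put $r=n-3$ and $d=n-2$. The integer $k$ is large, and constants in $O(\cdot)$ may depend on the fixed data. Distances are taken in the maximum norm.

A *local minimum* of a function $g$ on the grid $[k]^r=\{1,\dots,k\}^r$ is a point with no neighbor of smaller value.

**Lemma 5.** *Let $r\ge4$, and let $g$ take positive integer values bounded by a suitable fixed power of $k$. Finding a local minimum of $g$ requires $\Omega(k^{r/2})$ queries for randomized algorithms with success probability $2/3$. It requires $\Omega(k^{r-1})$ queries for deterministic algorithms.*

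*Proof.* The randomized bound is Zhang's theorem [18]. The hard functions there measure distances along a hidden path or to its start, so their values are polynomially bounded.

The deterministic bound follows from the adversary of [13], which we recall. Maintain a connected set $U$ of points without values, initially the whole grid. When $a\in U$ is queried, replace $U$ by a largest component of $U\setminus\{a\}$. Give the removed points the largest unused values in $\{1,\dots,k^r\}$, increasing with their graph distance from $a$ in the old set $U$. As long as $U\neq\emptyset$, no removed point is a local minimum.

Count the output as a query. A successful algorithm must then query a set whose removal leaves components of size at most $k^r/2$. This set meets at least half of the $k^{2r}$ paths that join two points by adjusting the coordinates in order. Each point lies on at most $rk^{r+1}$ such paths, so the set has at least $k^{r-1}/(2r)$ points. $\square$

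We construct a graph in $\mathbb R^n$ that contains a copy of the grid, up to contraction, and is the zero set of a maximum of only $O(k)$ concave functions. One of these functions will then be perturbed to encode $g$.

**The graph.** Write $z=(x,w)\in\mathbb R^d\times\mathbb R^2$, and put $\mathbf 1=(1,\dots,1,0,0)$. Let $G$ be the plane graph with nodes $q^\pm=(0,\pm1)$ and $q^j=(j,0)$, and edges $E_j^\pm=[q^j,q^\pm]$, for $1\le j\le d$. For $E=E_j^\pm$ define

$$\rho_E(w)=2jw_1-j^2\pm j^2w_2,\qquad\kappa_E(w)=w_1\pm jw_2-j .$$

The function $\kappa_E$ vanishes exactly on the line through $E$. At a node $q$, we have $\rho_E(q)=q_1^2$ if $q\in E$, and $\rho_E(q)\le q_1^2-1$ otherwise. Let $\beta^E$ be the $j$th unit vector of $\mathbb R^d$ for $E=E_j^+$, and zero for $E=E_j^-$.

Consider the following covering graph of $G$. Its nodes are the pairs $(q,v)$ with $v\in\mathbb Z^d$, where $\sum_lv_l=1$ if $q=q^+$ and $\sum_lv_l=0$ otherwise. For $E=E_j^\pm$ and a *label* $v$ of sum zero, the edge $e=(E,v)$ joins $(q^j,v)$ to $(q^\pm,v+\beta^E)$. We use only labels with $|v_l|\le nk$.

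Put $\eta=k^{-3}$ and $R=3n$. Identify the node $(q,v)$ with the point given by

$$x_l=v_l+\eta v_l^2+Rq_1^2,\qquad w=q .$$

The edge $e=(E,v)$ is then the segment $\{(b_e(w),w):w\in E\}$, where

$$b_{e,l}(w)=v_l+\eta v_l^2+\beta_l^E\sigma_{e,l}w_2+R\rho_E(w),\qquad\sigma_{e,l}=1+\eta(2v_l+\beta_l^E).$$

For $a\in[k]^r$ put $v(a)=(a,-\sum_la_l)$. The *cluster* of $a$ consists of the nodes $(q^-,v(a))$, $(q^j,v(a))$ for $1\le j\le d$, and $(q^+,v(a)+\beta^{E_d^+})$. Let $\Gamma$ be the subgraph induced by all clusters. Each cluster is a tree of diameter three, and contracting the clusters gives the grid $[k]^r$.

**The unperturbed objective.** The *walls* of $e=(E,v)$ are the $2d$ affine functions

$$\alpha(z)=b_{e,l}(w)\pm\kappa_E(w)-x_l .$$

Their common zero set is the line through $e$. A wall depends on the label only through $v_l$, so there are only $O(k)$ distinct walls. The function

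$$a_e(z)=\sum_{l=1}^d\frac{x_l-b_{e,l}(w)}{\sigma_{e,l}}$$

is a combination of all the walls of $e$ with strictly negative coefficients.

Choose small rational constants $0<\omega'\ll\omega\ll1$, depending only on $n$. We need three facts.

**(F1)** *If $e=(E,v)$ and $e'=(E,v')$ are distinct and $\operatorname{dist}(w,E)\le\omega$, then $a_{e'}(b_e(w),w)>0$.* With $u=v-v'$, the identity $\sum_lu_l=0$ gives

$$a_{e'}(b_e(w),w)=\eta\sum_l\frac{u_l\big(u_l+\beta_l^E(2w_2-1)\big)}{\sigma_{e',l}}.$$

At most one coordinate has $\beta^E_l=1$, and its numerator is at least $-2\omega$. The other numerators are squares, and at least one of them is a positive integer. All denominators are $1+o(1)$.

**(F2)** *If a node $u$ lies over $q\notin E$, then $a_e(u)\ge1$ for every edge $e$ over $E$.* The terms containing $R$ contribute at least $dR/2$, and the others at least $-1-o(1)$.

**(F3)** *If distinct edges $e,e'$ share a node, every wall of $e$ is negative at the other end of $e'$.* That end lies over a node outside the projection of $e$, so the value of the wall is at most $4+2d-R<0$.

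By (F1) and (F2), $a_e$ vanishes at the two ends of $e$ and is positive at all other nodes.

Put $c_E(w)=\omega-\operatorname{dist}(w,E)$ and $y_l^E(z)=x_l-R\rho_E(w)-\beta_l^Ew_2$. On the edge $(E,v)$ we have $y^E=v+o(1)$. Consider the following functions, for all $E$, all $l$, and all walls $\alpha$ of edges over $E$:

- (a) $\operatorname{dist}(w,G)-\omega'$;
- (b) $\min\{c_E,\ \operatorname{dist}(y_l^E,\{-nk,\dots,nk\})-\frac1{4n}\}$ and $\min\{c_E,\ |\sum_ly_l^E|-\frac12\}$;
- (c) $\min\{c_E,\ \alpha,\ \frac12-\alpha\}$.

The functions (c) are concave. Distributing minima over maxima writes (a) as a maximum of $O(1)$ concave functions, and each function (b) as a maximum of $O(k)$ concave functions. This gives $O(k)$ *fixed components*. Each is a minimum of affine functions, which we call its *pieces*. Let $f^0$ be the maximum of the fixed components and of the concave function $\min_{e\in\Gamma}a_e$.

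**Lemma 6.** *The function $f^0$ vanishes on $\Gamma$ and is positive elsewhere. At $z\in\Gamma$, the only fixed components that vanish are the functions (c) for the walls of edges through $z$. In each of them, all pieces other than the wall are positive at $z$.*

*Proof.* Let $z$ lie on an edge $e$ of $\Gamma$. Then $\min_{e'}a_{e'}(z)=0$, and (a) is negative. We need only examine those $E'$ with $c_{E'}(w)\ge0$.

For such an $E'$ there is an edge $e'$ over $E'$, equal or adjacent to $e$, at distance $O(\omega)$ from $z$. Hence $y^{E'}(z)$ is within $O(\omega)+o(1)$ of the label of $e'$. The functions (b) are then negative. So are the functions (c) whose wall does not belong to $e'$, since those walls have absolute value above $1/2$. By (F3), the walls of $e'$ are nonpositive at $z$, and they vanish only if $z\in e'$. This proves the assertions about points of $\Gamma$.

Conversely, suppose that $f^0(z)\le0$. Whenever $c_E(w)>0$, the functions (b) force $y^E$ to lie within $1/(4n)$ of a label $v$ of sum zero. The walls of $e=(E,v)$ then have absolute value below $1/2$, so (c) forces

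$$x_l\ge b_{e,l}(w)+|\kappa_E(w)|\qquad(1\le l\le d).\tag{11}$$

Take an edge $e'$ of $\Gamma$, lying over $E'$, with $a_{e'}(z)\le0$. By (a), $w$ is within $\omega'$ of a point $\bar w$ of some $E$. With $e$ as in (11), facts (F1), (F2) and the convexity of distance give

$$0\ge a_{e'}(z)\ge a_{e'}(b_e(\bar w),\bar w)-O(\omega')\ge\operatorname{dist}(\bar w,E')/d-O(\omega').$$

Thus $c_{E'}(w)>0$. Apply (11) again, now with $E=E'$. By (F1), the resulting edge must be $e'$, and all its walls must vanish at $z$. So $z$ lies on the line through $e'$, within $O(\omega)$ of the segment.

If $z$ were beyond an endpoint, (F3) would place the walls of another edge at that endpoint in $(0,1/2)$. The corresponding $c_E$ would also be positive, contradicting (c). Hence $z\in\Gamma$. $\square$

**Encoding the grid function.** Call the nodes in the clusters of local minima of $g$ *terminal*, and give them the potential $\phi=5g(a)$. For every other $a$, choose the first neighbor $a'$ with $g(a')<g(a)$. For a node $u$ in the cluster of $a$, take the shortest path to the cluster of $a'$ within the two clusters. Let $u^+$ be the next node on this path, and let $\phi(u)$ be $5g(a)$ plus its length.

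These paths have length at most four, so $\phi(u^+)\le\phi(u)-1$. Let $H=k^{O(1)}$ be an upper bound for $\phi$ that does not depend on $g$.

Let $\mu=k^{-C_1}$, with $C_1$ a sufficiently large integer. When neither $u$ nor $u^+$ is terminal, define

$$G_u=a_{uu^+}+\mu^2a_{u^+u^{++}},\qquad s_u=\nabla G_u^\top\mathbf 1\in(0,n-1),\qquad A_u=G_u+(1+s_u)\mu\phi(u).$$

Let $f$ be the maximum of the fixed components and of

$$f_\star=\min\Big\{\min_uA_u,\ \min_{e\in\Gamma}\big(a_e+3n^2\mu H\big)\Big\}.$$

We call $uu^+$ the *main edge* of $A_u$, and $e$ the main edge of $a_e+3n^2\mu H$.

Rescale and translate $X$ so that its interior contains all points within distance two of $\Gamma$, and so that it lies within $O(k)$ of the origin. On the unit neighborhood of $X$, each piece of $f_\star$ differs from the function $a_e$ of its main edge by at most $\mu k^{O(1)}$. The same bound holds for $|f-f^0|$.

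The starting point is a fixed node $u_0$. We may assume that neither $u_0$ nor $u_0^+$ is terminal, since otherwise $O(1)$ queries solve the grid problem. Then $f(u_0)\le2n\mu H$.

**Lemma 7.** *There is a constant $C_2$ with the following property. If $\delta,\theta\le k^{-C_2}$ and $z\in X$ satisfies (3) and (4), then $z$ is within distance two of an edge of $\Gamma$ that has a terminal node among its ends or their neighbors.*

*Proof.* All pieces have rational coefficients with numerators and denominators at most $k^{O(1)}$. For any finite family of such affine functions there is $\zeta=k^{-O(1)}>0$ with the following property:

**(R)** For each $z$ there is $\bar z$ such that $A(z)\le\zeta$ implies $A(\bar z)\le0$, and $A(z)\ge-\zeta$ implies $A(\bar z)\ge0$, for every $A$ in the family.

Indeed, minimizing the largest violation of the required inequalities is a linear program in $n+1$ variables. By Cramer's rule, its value is zero or exceeds a fixed inverse power of $k$. We always include in the family the coordinate functions shifted by integers of size $O(k)$. This ensures that $\operatorname{dist}(z,\bar z)\le1$.

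Fix $\zeta$ for the pieces of $f^0$, and take $C_1$ so large that all the errors $\mu k^{O(1)}$ are far below $\zeta$. By (4), (R) and Lemma 6, the point $z$ is within distance one of $\Gamma$. It is thus interior to $X$, and the normal cone in (3) is trivial.

Call a piece *active* at a point if its value equals both that of its own component and that of $f$. Apply (R) to all differences of pieces of $f$, and to the pieces minus $f(u_0)$. For $C_2$ large, we obtain a point of value at most $f(u_0)$ at which every piece contributing to (3) is active. The convex hull of the gradients of these pieces is within $\sqrt\delta$ of the origin. By Cramer's rule again, it contains the origin.

Rename this new point $z$. Put $t=f(z)$ and $\xi=z+t\mathbf 1$. Note that $|t|\le\mu k^{O(1)}$. Apply (R) to the pieces of $f^0$ to obtain $\bar z\in\Gamma$. Lemma 6 gives three conclusions.

- Every active piece is a wall of an edge through $\bar z$, or a piece of $f_\star$ whose main edge passes through $\bar z$.
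- Every wall $\alpha$ of an edge through $\bar z$ satisfies $\alpha(z)\le t$, because the other pieces of its component exceed $\zeta$ at $z$. Equivalently, $\alpha(\xi)\le0$, with equality for active walls.
- Consequently, $a_e(\xi)\ge0$ for every edge $e$ through $\bar z$.

For such an edge, $a_e(z)\ge-(n-1)\max\{t,0\}$. Since $t\le2n\mu H$, the piece $a_e+3n^2\mu H$ is not active.

Suppose that an edge of $\Gamma$ through $\bar z$ has no terminal node among its ends or their neighbors. We find a direction along which the active walls do not increase and the active pieces $A_u$ strictly decrease. Adding a small positive multiple of $\mathbf 1$ then makes all active pieces strictly decrease. This is impossible, since the origin lies in the convex hull of their gradients.

*Case 1: no $A_u$ is active.* Take the zero direction.

*Case 2: only one piece $A_u$ is active, and $\bar z\ne u^+$.* Take the direction $u^+-u$. The walls of $uu^+$ are constant along it. If $\bar z=u$, the walls of the other edges at $u$ decrease by (F3). The piece $A_u$ decreases by $\mu^2a_{u^+u^{++}}(u)>0$.

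*Case 3: $\bar z$ is a node $u$, and some $A_{u'}$ with $u'^+=u$ is active.* This is the only remaining possibility. Here $f_\star(z)=t$, so each piece $A_v$ satisfies $A_v(\xi)\ge(1+s_v)t$, with equality when it is active.

Both edges occurring in $G_{u'}$ pass through $u$, so $G_{u'}(\xi)\ge0$. It follows that

$$t\ge\mu\phi(u')\ge\mu(\phi(u)+1).$$

Since $G_u(u)=O(\mu^2)$, we obtain $A_u(u)<(1+s_u)t\le A_u(\xi)$. In particular, $\xi\ne u$.

For every $v$ with $v^+=u$ we have $G_v(\xi)>0=G_v(u)$. Otherwise all the walls of two distinct edges at $u$ would vanish at $\xi$, forcing $\xi=u$. Thus all active pieces of $f_\star$ strictly decrease along $u-\xi$. The active walls vanish at both $\xi$ and $u$, so this is the required direction. $\square$

**Theorem 2.** *Fix $n\ge7$, a polytope $X\subset\mathbb R^n$ with nonempty interior, and $L>0$. There are constants $c,C>0$ such that the following holds for all large $m$ and all $0<\delta,\theta\le m^{-C}$. Consider an algorithm that, on every instance with $m$ components and from every starting point, returns a point satisfying (3) and (4).*

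1. *If it is randomized and succeeds with probability at least $2/3$, it needs at least $c\,m^{(n-3)/2}$ calls in the worst case.*
2. *If it is deterministic, it needs at least $c\,m^{n-4}$ calls in the worst case.*

*Both bounds remain valid if each call returns the values and superdifferentials of all the components.*

*Proof.* Use the construction with $k=\Theta(m)$, repeating a fixed component to obtain exactly $m$ components. Undoing the scaling of $X$, and scaling values to meet the bound $L$, changes the tolerances only by factors $k^{O(1)}$.

We show that a call at $z\in X$ can be answered with $O(1)$ queries to $g$. Only $f_\star$ depends on $g$. For fixed $E$, the value $a_{(E,v)}(z)$ is a sum of functions of the separate coordinates $v_l$. Up to a constant, the $l$th function is

$$\frac{x_l-R\rho_E(w)+(1-\eta^2\beta_l^E)/(4\eta)}{\sigma_{e,l}}-\frac{\sigma_{e,l}}{4\eta}.$$

Its second derivative in $v_l$ is $2\eta(1+o(1))\ge\eta$.

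Suppose that two labels of edges of $\Gamma$ over $E$ differ by at least two in some coordinate. Round their midpoint in complementary ways to two integer vectors of sum zero. These are again labels of edges of $\Gamma$ over $E$, because the first $r$ coordinates of such labels range over a box. The sum of the two values falls by at least $\eta$. Hence at most $2^d$ edges over $E$ have a value within $\eta/3$ of the minimum.

For $C_1$ large, only pieces having these main edges can determine $f_\star$ near $z$. These pieces depend on $O(1)$ values of $g$, as required.

Finally, only $O(1)$ edges of $\Gamma$ lie within distance two of any point, because $y^E$ determines the label up to $O(1)$. By Lemma 7, a correct output therefore yields a local minimum of $g$ after $O(1)$ further queries. Lemma 5 with $r=n-3$ proves both bounds. $\square$

## 5. Conclusions

We have replaced the finite termination statement for PCLM by an explicit bound for a randomized bundle method with the same stopping test. In fixed dimension the bound is polylogarithmic in the tolerances, and it grows as the square root of the number of potential active sets.

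Consider tolerances $\delta=\theta=m^{-C}$ with $C$ a sufficiently large constant, and $n\ge7$. The randomized complexity of reaching (3) and (4) is then between $m^{(n-3)/2}$ and $m^{(n+1)/2}$, up to logarithmic factors. For $n\ge10$, randomization lowers it by a power of $m$.

We have not determined the exact exponent, and the lower bounds use condition (4). It also remains open whether the same power of $m$ can be obtained with a power of the logarithm independent of $n$. The results concern the number of calls in fixed dimension, and the method has not been tested numerically.
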